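\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newenvironment{dem}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\mean}{mean}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Mean-square Lipschitz stability of the argmin mapping in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The starting point of this paper is the Lipschitz modulus of the metric projection on a moving polyhedron, which is known exactly but can be arbitrarily large. We bound its mean square independently of the constraint matrix, and show that this reflects a property of all convex problems. Along any segment of right-hand sides satisfying the Slater condition, and for almost every linear perturbation of the objective with a nonempty bounded optimal set, the optimal solution is unique at every point, absolutely continuous, and has a square integrable derivative. The bound is explicit and requires no smoothness, polyhedrality, nondegeneracy or growth condition. For strongly convex problems, and for strongly stable local minimizers of nonlinear programs, the objective need not be perturbed, which sharpens the classical H\"older estimates of order $1/2$. This regularity is exact: with one extra variable, every curve of class $H^1$ is a path of metric projections.
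\end{abstract}

\section{Introduction}

This work began with a question about the size of the Lipschitz modulus of the \emph{metric projection}
\begin{equation}
\mathcal{P}(z,b):=\arg\min\{\|z-x\|:Ax\le b\},\qquad (z,b)\in\R^n\times\R^m, \label{eq_P}
\end{equation}
and, more generally, of the \emph{argmin mapping}
\begin{equation}
\cS(c,b):=\arg\min\{\tfrac12x'Qx+c'x:Ax\le b\}. \label{eq_QP}
\end{equation}
Here $A$ is a fixed matrix with rows $a_i'$, $Q$ is symmetric positive semidefinite, and the prime stands for transposition. Yen \cite{Yen95} proved that $\mathcal{P}$ is Lipschitz continuous. C\'anovas, Fukushima and Parra \cite[Theorem 3]{CFP25} characterized the Aubin property of $\cS$ and showed that, when it holds,
\begin{equation}
\mathrm{lip}\,\cS((c,b),x)=\max_{D}\left\|(I_n\ \ 0)M_D^{-1}\right\|,\qquad
M_D:=\begin{pmatrix}Q&A_D'\\ A_D&0\end{pmatrix}. \label{eq_CFP}
\end{equation}
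The maximum runs over the sets $D$ of active indices such that the $a_i$, $i\in D$, are linearly independent and generate a cone containing $-(Qx+c)$.

Formula (\ref{eq_CFP}) blows up when active constraints are nearly dependent, even for well-scaled data with a wide Slater margin. Computing the best Lipschitz constant of a parametric quadratic program is APX-hard, already for a scalar parameter \cite{LLY26}. Outside the polyhedral setting, Lipschitz continuity requires additional assumptions; see \cite{BR26,CKLP07,RD95}. Without them, the classical conclusion for strongly convex problems is H\"older continuity of order $1/2$ \cite{AW93,BS00,Dan74}, which does not even guarantee that the solution travels a finite distance. Without strong convexity the solution may jump. One may therefore ask how much of the Lipschitz property is due to convexity alone.

The aim of this paper is to show that \emph{the Lipschitz property survives in mean square, and that the exponent $2$ is the best possible}. We deal with the general model
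\begin{equation}
\cS(c,b):=\arg\min\{\varphi(x,b)+c'x:x\in\R^n\}, \label{eq_S}
\end{equation}
where $\varphi$ is extended-real-valued and jointly convex. It contains linear, quadratic, semidefinite and convex semi-infinite programs under canonical perturbations. Let $b^t$, $0\le t\le1$, describe a segment in the interior of the set of feasible parameters. Our main result, Theorem \ref{Th_main}, states that for almost every $c$ with a nonempty bounded optimal set, the solution $x(c,t)$ is unique for all $t$ and absolutely continuous in $t$. If $c$ is Gaussian, with any mean and covariance $\sigma^2I_n$, then
\begin{equation}
\mathbb{E}\left[\mathbf{1}_{C_0}(c)\int_0^1\|\dot x(c,t)\|^2dt\right]\le\frac{e\,\omega\,\mathrm{w}(K)}{\sigma}. \label{eq_intro}
\end{equation}
Here $C_0$ is any open set of costs on which the solutions stay in a compact convex set $K$ and the slopes of the optimal value along the segment stay in an interval of length $\omega$, while $\mathrm{w}(K)$ is the Gaussian width of $K$. Neither the number of constraints nor their conditioning enters (\ref{eq_intro}). For strongly convex objectives a deterministic estimate holds for every $c$ (Theorem \ref{Th_strong}) and has an exact converse (Theorem \ref{Th_converse}).

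Let us comment on the antecedents. Generic stability of semi-algebraic problems, without bounds on the moduli, is established in \cite{DIL16}. The primal-dual solution mapping of (\ref{eq_S}) is monotone up to signs, so it is differentiable almost everywhere \cite{Mig76} and locally of bounded variation \cite{AA99}. Bounded variation gives a first moment and allows jumps, which do occur when $c$ moves. The point here is that the dependence on $b$ is better. Our change of variables is a form of Minty's parametrization, which Alberti and Ambrosio \cite{AA99} use to estimate the area of monotone graphs. The uniqueness assertion is close to the results of Larman and Rogers \cite{LR71} on segments in the boundary of a convex body, and finite length of almost all shadow boundaries is treated in \cite{Jot13}. Random perturbations with a fixed constraint matrix are used in \cite{BBHK25,KS06} to count simplex pivots. We are not aware of an earlier square integrability theorem for (\ref{eq_S}).

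The paper is organized as follows. Section 2 gathers notation and basic facts. Section 3 characterizes the solution paths of strongly convex problems and shows that the argument breaks down for general convex ones. Section 4 carries that argument over to nonconvex programs. Section 5 develops the tool for the general convex case, an estimate for the mixed derivatives of saddle functions. Section 6 contains the main theorem, its consequences for (\ref{eq_CFP}), and examples of sharpness. In Section 7 we return to the metric projection.

\section{Preliminaries and first results}

The space $\R^n$ carries the Euclidean norm $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The parameter $b$ ranges over a real normed space $Z$. For right-hand sides we use the supremum norm, and moduli such as (\ref{eq_CFP}) refer to $\max\{\|c\|,\|b\|_\infty\}$. ``Almost every'' (a.e.) and the average $\mean_U$ over a set $U$ refer to Lebesgue measure. A dot denotes differentiation with respect to a scalar variable.

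\subsection{On curves of finite energy}

For $x:[\alpha,\beta]\to\R^n$ define
\[
\cE(x):=\sup\sum_i\frac{\|x(t_i)-x(t_{i-1})\|^2}{t_i-t_{i-1}},\qquad
\kappa_x(t):=\sup_{s\ne t}\frac{\|x(s)-x(t)\|}{|s-t|},
\]
the first supremum being taken over all partitions of $[\alpha,\beta]$. The \emph{energy} $\cE$ is lower semicontinuous under pointwise convergence. The number $\kappa_x(t)$ is the best constant in a Lipschitz estimate between $t$ and all other points of the interval. We write $H^1$ for the absolutely continuous curves with square integrable derivative.

\begin{prop}\label{Prop_energy}
One has $\cE(x)<+\infty$ if and only if $x\in H^1$. In that case
\[
\cE(x)=\int_\alpha^\beta\|\dot x\|^2\,dt\le\int_\alpha^\beta\kappa_x^2\,dt\le8\,\cE(x).
\]
\end{prop}

The equivalence and the equality are a lemma of F.~Riesz \cite[Section 36]{RN55}. For the last inequality, $\kappa_x$ is at most the larger of the two one-sided maximal functions of $\|\dot x\|$, and each one-sided maximal operator has norm at most $2$ on $L^2$ \cite{HL30}.

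Thus a curve on $[0,1]$ with energy $\cE$ has length and $\frac12$-H\"older constant at most $\sqrt{\cE}$. Moreover, $\kappa_x\le\kappa$ outside a set of measure at most $8\cE/\kappa^2$.

\subsection{On the optimal value function}

Let $\varphi:\R^n\times Z\to\R\cup\{+\infty\}$ be convex, with each $\varphi(\cdot,b)$ lower semicontinuous. Let $\vartheta(c,b)$ be the optimal value in (\ref{eq_S}), and consider the open convex sets
\[
B:=\mathrm{int}\{b:\varphi(\cdot,b)\not\equiv+\infty\},\qquad
C:=\mathrm{int}\{c:\vartheta(c,b)>-\infty\text{ for all }b\in B\}.
\]

\textbf{Assumption:} $B$ and $C$ are nonempty.

\medskip
On $C\times B$ the function $\vartheta$ is finite, concave in $c$ and convex in $b$. We call such functions \emph{saddle functions}. By \cite[Theorem 7.2]{Rock70}, applied on lines, the condition $\vartheta(c,b)>-\infty$ does not depend on $b\in B$. Since $-\vartheta(-\cdot,b)$ is the conjugate of $\varphi(\cdot,b)$, \cite[Theorems 23.4 and 23.5]{Rock70} show that, for $b\in B$, the set $\cS(c,b)$ is nonempty and bounded exactly when $c\in C$. In that case it is the superdifferential
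\begin{equation}
\cS(c,b)=\partial_c\vartheta(c,b). \label{eq_super}
\end{equation}

Given $b^0,b^1\in B$, we write
\[
b^t:=(1-t)b^0+tb^1,\qquad\theta(c,t):=\vartheta(c,b^t).
\]
Then $\theta$ is a saddle function on $C\times J$ for an open interval $J\supset[0,1]$. We denote by $\partial_t\theta$ its subdifferential in $t$. In finite dimensions, saddle functions are locally Lipschitz \cite[Theorem 35.1]{Rock70}.

The standard instance of (\ref{eq_S}) is
\begin{equation}
\text{minimize }f(x)+c'x\quad\text{subject to }g_i(x)\le b_i,\ i\in T, \label{eq_ineq}
\end{equation}
with $f$ and the $g_i$ closed and convex and $T$ an arbitrary index set. Here the slopes of $\theta$ are controlled by a Slater point.

\begin{lem}\label{Lem_slater}
In model (\ref{eq_ineq}), let $c\in C$ and $t\in[0,1]$. Suppose that $g_i(\widehat x)+r\le b^t_i$ for all $i\in T$, with $r>0$, and that $f(\widehat x)+c'\widehat x-\theta(c,t)\le\Gamma$. Then every $y\in\partial_t\theta(c,t)$ satisfies $|y|\le\Gamma\|b^1-b^0\|_\infty/r$. If $b^1\ge b^0$, then $y\le0$.
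\end{lem}

\begin{dem}
We may assume $b^1\ne b^0$. With $\tau:=r/\|b^1-b^0\|_\infty$, the point $\widehat x$ is feasible for $b^{t\pm\tau}$. Hence $\pm\tau y\le\vartheta(c,b^{t\pm\tau})-\theta(c,t)\le\Gamma$. If $b^1\ge b^0$, then $\theta(c,\cdot)$ is nonincreasing.
\end{dem}

\section{Strongly convex problems}

We begin with the elementary case. Inequality (\ref{eq_mono}) below is the usual source of H\"older estimates of order $1/2$. The observation is that its right-hand side telescopes.

\begin{theo}\label{Th_strong}
Assume that $(x,b)\mapsto\varphi(x,b)-\frac\mu2\|x\|^2$ is convex for some $\mu>0$. Let $c\in\R^n$ and $b^0,b^1\in B$, and write $\cS(c,b^t)=\{x(t)\}$. Then $x\in H^1$ and
\[
\int_0^1\|\dot x\|^2\,dt\le\frac{y_1-y_0}{\mu}\qquad\text{for all }y_0\in\partial_t\theta(c,0),\ y_1\in\partial_t\theta(c,1).
\]
\end{theo}

\begin{dem}
Choose also $y_s\in\partial_t\theta(c,s)$ for $0<s<1$. For $s\in[0,1]$, the function $(x,t)\mapsto\varphi(x,b^t)+c'x-y_st$ attains its minimum over $\R^n\times J$ at $(x(s),s)$, and it remains convex after subtracting $\frac\mu2\|x\|^2$. Restricting it to the segment from $(x(s),s)$ to $(x(t),t)$ gives
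\[
\theta(c,t)-\theta(c,s)-y_s(t-s)\ge\tfrac\mu2\|x(t)-x(s)\|^2 .
\]
Exchange $s$ and $t$ and add. For $s<t$ we get
\begin{equation}
\mu\,\frac{\|x(t)-x(s)\|^2}{t-s}\le y_t-y_s. \label{eq_mono}
\end{equation}
Now sum over a partition and apply Proposition \ref{Prop_energy}.
\end{dem}

Equality holds for the problem of minimizing $\frac12x^2$ subject to $x\ge t$. The next result shows that no further regularity is available, even for the projection on a linear semi-infinite system.

\begin{theo}\label{Th_converse}
For $x:[0,1]\to\R^n$ the following conditions are equivalent:

$(i)$ $x\in H^1$;

$(ii)$ there are continuous functions $\tau\mapsto a_\tau\in\R^{n+1}$ and $\tau\mapsto b^0_\tau,b^1_\tau\in\R$ on $[0,1]$ such that, for every $t\in[0,1]$, the system $\{a_\tau'u\le b^t_\tau,\ \tau\in[0,1]\}$ has a Slater point, and $x(t)$ consists of the first $n$ coordinates of the projection of the origin on its solution set.
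\end{theo}

\begin{dem}
$(ii)\Rightarrow(i)$ is Theorem \ref{Th_strong}, with $Z$ the space of continuous functions on $[0,1]$.

$(i)\Rightarrow(ii)$. By Proposition \ref{Prop_energy}, $g:=1+\kappa_x$ is square integrable. For a large constant $L$ put
\[
v(t):=L+2\int_0^t(t-s)g(s)^2ds,\quad
\zeta(t):=\sqrt{2v(t)-\|x(t)\|^2},\quad u(t):=\binom{x(t)}{\zeta(t)}.
\]
Then $v$ is continuously differentiable and $v=\frac12\|u\|^2$. For $t\neq\tau$ write $\Delta:=|t-\tau|+\|x(t)-x(\tau)\|$. We have $|\zeta(t)^2-\zeta(\tau)^2|\le L_0\Delta$ for a constant $L_0>0$ independent of $L$, $t$ and $\tau$. Take $L$ so large that $\zeta\ge L_0$. Then $|\zeta(t)-\zeta(\tau)|\le\Delta$.

For every $s$ between $\tau$ and $t$, the triangle inequality gives $\Delta\le g(s)|t-\tau|$, so that $\|u(t)-u(\tau)\|^2\le2g(s)^2(t-\tau)^2$. Consequently,
\[
v(t)-v(\tau)-\dot v(\tau)(t-\tau)=2\int_\tau^t(t-s)g(s)^2ds\ge\tfrac12\|u(t)-u(\tau)\|^2 .
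\]
Since $v=\frac12\|u\|^2$, this is the same as
\begin{equation}
u(\tau)'u(t)\ge\|u(\tau)\|^2+\dot v(\tau)(t-\tau). \label{eq_feas}
\end{equation}

Define $a_\tau:=-u(\tau)$ and $b^t_\tau:=-\|u(\tau)\|^2-\dot v(\tau)(t-\tau)$, which is affine in $t$. A large multiple of the last unit vector is a Slater point, because $\zeta\ge L_0$. By (\ref{eq_feas}), $u(t)$ is feasible for $b^t$. The constraint with $\tau=t$ forces every feasible point to have norm at least $\|u(t)\|$. Hence $u(t)$ is the projection of the origin.
\end{dem}

\begin{rem}\rm
If $\dot x\in L^2$ is essentially unbounded on every interval, we obtain a projection that lacks the Aubin property at every $b^t$. For general convex problems we therefore work with $\kappa_x$ and with derivatives. For (\ref{eq_QP}), the derivative determines the Lipschitz modulus almost everywhere (Lemma \ref{Lem_generic}).
\end{rem}

Without strong convexity, the path associated with a single $c$ can be any continuous curve.

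\begin{exa}\label{Exa_any}\rm
Let $x:[-1,2]\to\R^n$ be continuous, for instance nowhere differentiable. Let $\varphi$ be the indicator function of the compact set
\[
\mathrm{conv}\{((x(\tau),\tau^2),\tau):\tau\in[-1,2]\}\subset\R^{n+1}\times\R .
\]
Then $B=\,]-1,2[$ and $C=\R^{n+1}$. For $c=(0_n,1)$, the strict convexity of $\tau^2$ yields $\cS(c,t)=\{(x(t),t^2)\}$ for all $t\in B$. Section 6 shows that such costs form a null set.
\end{exa}

\section{Strongly stable local minimizers}

Before turning to general convex problems, we show that Theorem \ref{Th_strong} has a counterpart for nonconvex programs with arbitrary smooth perturbations. This covers, in particular, perturbations of $A$ in (\ref{eq_P}) under the Slater condition. Consider
\[
\text{minimize }f(x,p)\quad\text{subject to }g_i(x,p)\le0\ (i\in I),\quad g_i(x,p)=0\ (i\in E),
\]
with $I,E$ finite, $p\in\R^k$, and data of class $C^2$. Let $L:=f+\sum_i\lambda_ig_i$.

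Let $\overline x$ be a Karush-Kuhn-Tucker (KKT) point for $\overline p$ at which the Mangasarian-Fromovitz constraint qualification holds. Assume that every multiplier $\overline\lambda$ satisfies the strong second-order condition
\begin{equation}
\left.\begin{array}{c}u\ne0,\ \ \nabla_xg_i(\overline x,\overline p)'u=0\\ \text{whenever }i\in E\text{ or }\overline\lambda_i>0\end{array}\right\}
\ \Rightarrow\ u'\nabla^2_{xx}L(\overline x,\overline p,\overline\lambda)u>0. \label{eq_ssosc}
\end{equation}
By Kojima's theorem \cite{Koj80} (see also \cite{RD95}), for $p$ near $\overline p$ there is a unique KKT point $x(p)$ near $\overline x$. It is a local minimizer and depends continuously on $p$. Its multipliers are uniformly bounded, by the constraint qualification. Robinson \cite{Rob82} showed that $x(\cdot)$ need not be Lipschitz, and Gfrerer \cite{Gfr87} proved that it is H\"older of order $1/2$.

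\begin{theo}\label{Th_nlp}
Under these assumptions there are a convex neighborhood $V$ of $\overline p$ and a constant $\Lambda$ such that, for all $p^0,p^1\in V$, the curve $t\mapsto x((1-t)p^0+tp^1)$, $t\in[0,1]$, belongs to $H^1$ and has energy at most $\Lambda\|p^1-p^0\|$.
\end{theo}

\begin{dem}
Put $v(p):=f(x(p),p)$. We claim that there are $\mu,\gamma>0$ such that
\begin{equation}
v(\widetilde p)-v(p)-\nabla_pL(x(p),p,\lambda)'(\widetilde p-p)\ge\tfrac\mu2\|x(\widetilde p)-x(p)\|^2-\tfrac\gamma2\|\widetilde p-p\|^2 \label{eq_nlp}
\end{equation}
for all $p,\widetilde p$ near $\overline p$ and every multiplier $\lambda$ at $p$.

Otherwise there are $p^r,\widetilde p^r\to\overline p$ and multipliers $\lambda^r$ violating (\ref{eq_nlp}) with $\mu=2/r$ and $\gamma=2r$. Write $d^r:=(x(\widetilde p^r)-x(p^r),\widetilde p^r-p^r)$ and $\tau_r:=\|d^r\|$, so that $0<\tau_r\to0$. We may assume that $d^r/\tau_r\to(u,q)$ and that $\lambda^r$ tends to a multiplier $\overline\lambda$ at $\overline p$. Let $H$ be the Hessian of $L(\cdot,\cdot,\overline\lambda)$ at $(\overline x,\overline p)$, and let
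\[
s_r:=-\sum_{i\in I}\lambda_i^rg_i(x(\widetilde p^r),\widetilde p^r),
\]
a sum of nonnegative terms. By the KKT conditions and Taylor's formula, the left-hand side of (\ref{eq_nlp}) equals $\frac12(d^r)'Hd^r+o(\tau_r^2)+s_r$. Hence
\[
\tfrac12(d^r)'Hd^r+s_r+r\|\widetilde p^r-p^r\|^2\le o(\tau_r^2).
\]
Dividing by $\tau_r^2$, we obtain $q=0$, $\|u\|=1$, $s_r=O(\tau_r^2)$ and $u'\nabla_{xx}^2L(\overline x,\overline p,\overline\lambda)u\le0$. If $i\in E$ or $\overline\lambda_i>0$, then for large $r$ we have $g_i(x(p^r),p^r)=0$ and $g_i(x(\widetilde p^r),\widetilde p^r)=O(\tau_r^2)$, whence $\nabla_xg_i(\overline x,\overline p)'u=0$. This contradicts (\ref{eq_ssosc}) and proves the claim.

Now let $h:=p^1-p^0$ and $p^t:=p^0+th$. Choose a multiplier $\lambda^t$ at $p^t$ and set
\[
y_t:=\nabla_pL(x(p^t),p^t,\lambda^t)'h+\gamma\|h\|^2t .
\]
Adding two instances of (\ref{eq_nlp}) gives (\ref{eq_mono}) for the curve $t\mapsto x(p^t)$. Its energy is therefore at most $(y_1-y_0)/\mu$, which is $O(\|h\|)$ because the multipliers are bounded.
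\end{dem}

The exponent $2$ is optimal even for a single family with $C^\infty$ data.

\begin{exa}\rm
Let $\eps(p):=\exp(-p^{-4})$ and $\beta(p):=\exp(-p^{-2})\sin(1/p)$, both extended by $0$ at $p=0$. Consider
\[
\text{minimize }x_1+\tfrac12x_2^2\quad\text{subject to }\pm(\eps(p)x_2-\beta(p))\le x_1 .
\]
The assumptions of Theorem \ref{Th_nlp} hold at $\overline p=0$, $\overline x=0_2$. For $p\ne0$ we have $x_2=\beta/\eps$ whenever $|\beta|\le\eps^2$.

Put $p_k:=1/(k\pi)$ and $\delta_k:=\exp(-p_k^{-2})$. For large $k$, we have $|\beta(p)|\ge\delta_k(p-p_k)$ on $[p_k,1/(k\pi-\pi/2)]$, and $|\beta|>\eps^2$ at the right endpoint. Let $\widetilde p_k$ be a point of this interval where $|\beta|=\eps^2$, and let $\eps_k:=\eps(\widetilde p_k)\le\eps(2p_k)$. Then $x_2$ changes by $\eps_k$ on $[p_k,\widetilde p_k]$, an interval of length at most $\eps_k^2/\delta_k$. By H\"older's inequality, $\int_{p_k}^{\widetilde p_k}|\dot x_2|^q\ge\delta_k^{q-1}\eps_k^{2-q}$, which tends to $+\infty$ for every $q>2$.
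\end{exa}

\section{Mixed derivatives of saddle functions}

By (\ref{eq_super}), the velocity of the optimal solution is a mixed second derivative of the optimal value. In this section $\theta$ is an arbitrary saddle function on $C\times J$, with $C\subset\R^n$ open and convex and $J$ an open interval.

Given a compact convex set $K\subset\R^n$ and $\eps>0$, we consider pairs of nonnegative Borel functions $\rho,\rho_\eps$ on $\R^n$, with $\rho_\eps$ integrable, such that
\begin{equation}
\rho(c)\le\rho_\eps(c-\eps x)\qquad\text{for all }c\in\R^n,\ x\in K. \label{eq_rho}
\end{equation}

\begin{lem}\label{Lem_jac}
Suppose that $\theta$ is of class $C^2$, and put $x:=\nabla_c\theta$ and $y:=\partial_t\theta$. Let $\Omega\subset C\times J$ be compact. If $x(\Omega)\subset K$ and $y(\Omega)$ lies in an interval of length $\omega$, then
\[
\int_\Omega\rho(c)\|\dot x(c,t)\|^2\,dc\,dt\le\frac\omega\eps\int_{\R^n}\rho_\eps .
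\]
\end{lem}

\begin{dem}
For $\delta>0$ define $\Psi(c,t):=(c-\eps x(c,t),\,y(c,t)+\delta t)$. The mapping $(-x,y)$ is monotone on the convex set $C\times J$, since the symmetric part of its Jacobian is block diagonal with blocks $-\nabla^2_{cc}\theta\succeq0$ and $\dot y\ge0$. If $\Psi(c,t)=\Psi(\widetilde c,\widetilde t)$, monotonicity gives
\[
-\eps^{-1}\|c-\widetilde c\|^2-\delta(t-\widetilde t)^2\ge0 .
\]
Hence $\Psi$ is injective.

Let $N:=I_n-\eps\nabla_{cc}^2\theta\succeq I_n$. Since $\nabla_cy=\dot x$, we have
\[
\det\nabla\Psi=\det\begin{pmatrix}N&-\eps\dot x\\ \dot x'&\dot y+\delta\end{pmatrix}
=(\det N)\left(\dot y+\delta+\eps\,\dot x'N^{-1}\dot x\right).
\]
Each eigenvalue of $(\det N)N^{-1}$ is a product of $n-1$ eigenvalues of $N$, so it is at least $1$. Therefore
\begin{equation}
\det\nabla\Psi>\eps\|\dot x\|^2 . \label{eq_det}
\end{equation}
Let $\ell$ be the diameter of $\Omega$. On $\Omega$, the last coordinate of $\Psi$ stays in an interval of length $\omega+\delta\ell$. By (\ref{eq_rho}), (\ref{eq_det}) and the change of variables formula,
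\[
\eps\int_\Omega\rho\,\|\dot x\|^2\le\int_\Omega\rho_\eps(c-\eps x)\det\nabla\Psi
=\int_{\Psi(\Omega)}\rho_\eps(u)\,du\,ds\le(\omega+\delta\ell)\int_{\R^n}\rho_\eps .
\]
Finally, let $\delta\downarrow0$.
\end{dem}

The estimate involves no bound on second derivatives, so it extends to nonsmooth functions.

\begin{prop}\label{Prop_saddle}
Let $\theta$ be any saddle function on $C\times J$.

$(i)$ For a.e.\ $c\in C$, the function $\theta(\cdot,t)$ is differentiable at $c$ for every $t\in J$, and $x(c,\cdot):=\nabla_c\theta(c,\cdot)$ belongs to $H^1$ on each compact subinterval of $J$.

$(ii)$ Let $C_0\subset C$ be open and $[\alpha,\beta]\subset J$. Suppose that, on $C_0\times\,]\alpha,\beta[$, the sets $\partial_c\theta$ lie in $K$ and the sets $\partial_t\theta$ lie in a closed interval $Y$ of length $\omega$. Then, under (\ref{eq_rho}),
\[
\int_{C_0}\rho(c)\int_\alpha^\beta\|\dot x(c,t)\|^2dt\,dc\le\frac\omega\eps\int_{\R^n}\rho_\eps .
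\]
\end{prop}

\begin{dem}
\emph{Step 1: approximation.} Take data as in $(ii)$, a compact set $C_1\subset C_0$ and a compact interval $J_1\subset\,]\alpha,\beta[$. Let $\theta_k$ be the convolution of $\theta$ with a standard nonnegative mollifier of radius $1/k$. For large $k$, it is a smooth saddle function on a product of open convex neighborhoods of $\mathrm{conv}\,C_1$ and $J_1$. As $\theta$ is locally Lipschitz, $\nabla\theta_k$ is the mollification of $\nabla\theta$. On $C_1\times J_1$ it thus takes values in $K\times Y$ and converges a.e.\ to $\nabla\theta$.

Let $x_k(c,\cdot)$ be the restriction of $\nabla_c\theta_k(c,\cdot)$ to $J_1$, and let $E(c):=\liminf_k\cE(x_k(c,\cdot))$. Lemma \ref{Lem_jac} and Fatou's lemma give
\begin{equation}
\int_{C_1}\rho(c)E(c)\,dc\le\frac\omega\eps\int_{\R^n}\rho_\eps . \label{eq_fatou}
\end{equation}
If $E(c)<+\infty$, a subsequence realizing the lower limit is bounded and equicontinuous, so it has a uniformly convergent subsequence. By Fubini's theorem, for a.e.\ such $c$ the function $\nabla_c\theta(c,\cdot)$ agrees a.e.\ on $J_1$ with a continuous curve $x(c,\cdot)$, and
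\begin{equation}
\cE(x(c,\cdot)|_{J_1})\le E(c). \label{eq_lsc}
\end{equation}

\emph{Step 2: a selection of class $H^1$.} Let $C_0$ be any open ball with closure in $C$, and let $[\alpha,\beta]\subset J$ be arbitrary. Suitable $K$ and $Y$ exist by local Lipschitz continuity. Taking for $\rho$ and $\rho_\eps$ the characteristic functions of $C_0$ and $C_0-\eps K$, we see from (\ref{eq_fatou}) that $E$ is finite a.e.\ on $C_1$.

A countable exhaustion now provides, for a.e.\ $c\in C$, a curve $x(c,\cdot)$ on $J$, of class $H^1$ on compact subintervals, which equals $\nabla_c\theta(c,\cdot)$ a.e. The inequalities
\[
\theta(\widetilde c,t)\le\theta(c,t)+x(c,t)'(\widetilde c-c),\qquad\widetilde c\in C,
\]
hold for a.e.\ $t$, and hence for all $t$ by continuity. Thus $x(c,t)\in\partial_c\theta(c,t)$ for every $t\in J$.

\emph{Step 3: uniqueness for every $t$.} Fix a compact interval $J_1\subset J$. For each $t$, $x(c,t)$ is a limit of averages of $\nabla_c\theta(c,\cdot)$, so it is measurable in $c$. Hence $c\mapsto x(c,\cdot)$ is measurable as a mapping into the separable Banach space of continuous curves on $J_1$. By Lusin's theorem, $C$ is covered, up to a null set, by countably many compact sets on each of which this mapping is defined and continuous. Almost every $c\in C$ belongs to one of these sets, say $F$, and is a Lebesgue density point of it.

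Fix such a $c$, and let $t\in J_1$ and $\widetilde x\in\partial_c\theta(c,t)$. Given a unit vector $u$, density provides $c^r\in F\setminus\{c\}$ with $c^r\to c$ and $(c^r-c)/\|c^r-c\|\to u$. By concavity,
\[
(x(c^r,t)-\widetilde x)'(c^r-c)\le0 .
\]
Dividing by $\|c^r-c\|$ and passing to the limit, we get $(x(c,t)-\widetilde x)'u\le0$. As $u$ is arbitrary, $\widetilde x=x(c,t)$. So $\partial_c\theta(c,t)$ is a singleton for all $t\in J_1$, and exhausting $J$ proves $(i)$.

Assertion $(ii)$ follows from (\ref{eq_fatou}) and (\ref{eq_lsc}) by monotone convergence, letting $C_1$ increase to $C_0$ and $J_1$ to $]\alpha,\beta[$.
\end{dem}

\section{Mean-square modulus of the argmin mapping}

The Gaussian width of a compact set $K\subset\R^n$ is $\mathrm{w}(K):=\mathbb{E}\max_{x\in K}\xi'x$, where $\xi$ is a standard Gaussian vector. For a ball of radius $R$ it is at most $R\sqrt n$. We need the following form, due to Vitale \cite{Vit96}, of an inequality of McMullen \cite{McM91}:
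\begin{equation}
\mathbb{E}\exp\max_{x\in K}\left(\xi'x-\tfrac12\|x\|^2\right)\le\exp\mathrm{w}(K). \label{eq_wills}
\end{equation}

We can now prove the main result. It assumes nothing about $\varphi$ beyond the standing hypotheses of Section 2.2.

\begin{theo}\label{Th_main}
Let $b^0,b^1\in B$. For a.e.\ $c\in C$, the set $\cS(c,b^t)$ is a singleton $\{x(c,t)\}$ for every $t\in[0,1]$, and $x(c,\cdot)\in H^1$.

Moreover, let $C_0\subset C$ be open. Suppose that, for $c\in C_0$ and $0<t<1$, the sets $\cS(c,b^t)$ lie in a compact convex set $K$ and the sets $\partial_t\theta(c,t)$ lie in a fixed interval of length $\omega$. Then:

$(i)$ If $C_0$ is a cube with edges of length $\ell$ parallel to the axes, and $w_1,\dots,w_n$ are the widths of $K$ along the axes, then
\[
\mean_{c\in C_0}\int_0^1\|\dot x(c,t)\|^2dt\le\frac{e\,\omega\,(w_1+\dots+w_n)}{\ell}.
\]

$(ii)$ If $c=\overline c+\sigma\xi$, with $\overline c\in\R^n$, $\sigma>0$ and $\xi$ standard Gaussian, then
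\[
\mathbb{E}\left[\mathbf{1}_{C_0}(c)\int_0^1\|\dot x(c,t)\|^2dt\right]\le\frac{e\,\omega\,\mathrm{w}(K)}{\sigma}.
\]
Both bounds, multiplied by $8$, hold with $\kappa_{x(c,\cdot)}(t)$ in place of $\|\dot x(c,t)\|$.
\end{theo}

\begin{dem}
The first assertion follows from (\ref{eq_super}) and Proposition \ref{Prop_saddle}$(i)$. For the bounds we apply Proposition \ref{Prop_saddle}$(ii)$ on $[0,1]$. They are trivial if $K$ is a singleton, so we exclude this case.

$(i)$ Take $\rho:=\ell^{-n}\mathbf{1}_{C_0}$ and $\rho_\eps:=\ell^{-n}\mathbf{1}_{C_0-\eps K}$. Then
\[
\int\rho_\eps\le\prod_i(1+\eps w_i/\ell)\le\exp\Big(\eps\sum_iw_i/\ell\Big),
\]
and we choose $\eps:=\ell/\sum_iw_i$.

$(ii)$ Let $\rho$ be the density of $c$, and let $\rho_\eps(u):=\max_{x\in K}\rho(u+\eps x)$. Then (\ref{eq_rho}) holds. Applying (\ref{eq_wills}) to $-(\eps/\sigma)K$, we get
\[
\int\rho_\eps=\mathbb{E}\exp\max_{x\in K}\Big(-\frac\eps\sigma\xi'x-\frac{\eps^2}{2\sigma^2}\|x\|^2\Big)\le\exp\big(\eps\,\mathrm{w}(K)/\sigma\big),
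\]
and we choose $\eps:=\sigma/\mathrm{w}(K)$.

The last assertion comes from Proposition \ref{Prop_energy}.
\end{dem}

Comparison with Theorem \ref{Th_strong} shows that a Gaussian perturbation of the cost plays the role of a strong convexity constant $\mu=\sigma/(e\,\mathrm{w}(K))$, although each perturbed problem may be linear.

We next let $b$ vary in all directions. When $\cS(c,b)=\{x\}$, write
\[
\mathrm{clm}_b\,\cS(c,b):=\limsup_{\widetilde b\to b}\ \sup_{\widetilde x\in\cS(c,\widetilde b)}\frac{\|\widetilde x-x\|}{\|\widetilde b-b\|}
\]
for the calmness modulus with respect to $b$.

\begin{cor}
Let $Z=\R^m$, and let $x:=\nabla_c\vartheta$ be the optimal solution, defined a.e.\ on $C\times B$. Its distributional derivative $\nabla_bx$ and the function $\mathrm{clm}_b\,\cS$ belong to $L^2_{\rm loc}(C\times B)$. In particular, $x(c,\cdot)\in W^{1,2}_{\rm loc}(B)$ for a.e.\ $c\in C$.
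\end{cor}

\begin{dem}
Let $U$ and $V$ be open cubes with closures in $C$ and $B$, and let $e_j$ be a coordinate vector of $\R^m$. Since $\vartheta$ is locally Lipschitz, Theorem \ref{Th_main}$(i)$ applies with $C_0=U$ and common $K$ and $\omega$ to all segments parallel to $e_j$ that cross a slightly enlarged cube $V$. A curve $u\in H^1$ satisfies $\int\|u(t+h)-u(t)\|^2dt\le h^2\cE(u)$. By Fubini's theorem,
\[
\int_{U\times V}\|x(c,b+he_j)-x(c,b)\|^2\,dc\,db=O(h^2)\qquad(h\to0).
\]
Hence $\nabla_bx\in L^2(U\times V)$, and the assertion about $x(c,\cdot)$ follows by slicing.

Mignot's theorem \cite{Mig76} states that a monotone multifunction is single-valued and differentiable, with a remainder uniform over its values, at almost every interior point of its domain. Apply it to $(-\partial_c\vartheta)\times\partial_b\vartheta$. It follows that $\mathrm{clm}_b\,\cS$ is a.e.\ the operator norm of the pointwise derivative of $x$ in $b$. This derivative is the a.e.\ limit of the above difference quotients, so it agrees with $\nabla_bx$.
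\end{dem}

Now we come back to problem (\ref{eq_QP}). When $M_D$ is nonsingular, split $(I_n\ \ 0)M_D^{-1}=(X_D\mid Y_D)$, where $X_D$ is $n\times n$.

\begin{lem}\label{Lem_generic}
For a.e.\ $(c,b)\in C\times B$ there is a set $D$, with $|D|\le n$, such that $\cS$ coincides near $(c,b)$ with the linear function $x=-X_Dc+Y_Db_D$. In particular, $\mathrm{lip}\,\cS((c,b),x)=\|(X_D\mid Y_D)\|$. If $Q$ is positive definite, this holds for every $c$ and a.e.\ $b\in B$.
\end{lem}

\begin{dem}
Take $x\in\cS(c,b)$ and a minimal set $D$ of active indices such that $-(Qx+c)\in\mathrm{cone}\{a_i,\ i\in D\}$. The rows of $A_D$ are independent, and $M_D\binom x\lambda=\binom{-c}{b_D}$ with all $\lambda_i>0$.

If $M_D$ is singular, which is impossible for positive definite $Q$, then $(c,b)$ lies in a proper subspace determined by $D$. If $M_D$ is nonsingular and some $i\notin D$ is active, then $b_i=a_i'(-X_Dc+Y_Db_D)$, which for each $c$ confines $b$ to a hyperplane.

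Outside these finitely many null sets, the KKT conditions hold near $(c,b)$ with the same $D$, positive multipliers and all other constraints inactive. By \cite[Theorem 2]{CFP25}, nonsingularity of $M_D$ for a minimal set $D$ makes this KKT point the only solution of the problem restricted to the constraints in $D$. Being feasible, it is also the only solution of the whole problem.
\end{dem}

\begin{cor}\label{Cor_QP}
For problem (\ref{eq_QP}), let $U:=\{c:\|c-\overline c\|_\infty<s\}$ and $V:=\{b:\|b-\overline b\|_\infty<r\}$. Suppose that $a_i'\widehat x+2r\le\overline b_i$ for all $i$. Suppose also that, on $U\times V$, the optimal sets are nonempty and lie within distance $R$ of $\widehat x$, and $\|Q\widehat x+c\|\le G$. Then $\mathrm{lip}\,\cS\le\kappa_1+\kappa_2$ a.e.\ on $U\times V$, where $\kappa_1,\kappa_2\geq0$ satisfy
\[
\mean_{U\times V}\kappa_1\le\frac{nR}{s},\qquad
\mean_{U\times V}\kappa_2^2\le\frac{e\,m\,n^2G\,R^2}{2\,s\,r^2}.
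\]
In the linear case $Q=0$ one has $\kappa_1=0$, so the second bound holds for $(\mathrm{lip}\,\cS)^2$.
\end{cor}

\begin{dem}
With $D$ as in Lemma \ref{Lem_generic}, the matrix $X_D=-\nabla^2_{cc}\vartheta$ is positive semidefinite, and $\|Y_D\beta\|\le\sqrt n\,\|Y_D\|_F\|\beta\|_\infty$. We may therefore take
\[
\kappa_1:=\mathrm{tr}\,X_D,\qquad\kappa_2:=\sqrt n\,\|Y_D\|_F=\sqrt n\,\|\nabla_bx\|_F .
\]
If $Q=0$, then $A_D$ is square and $X_D=0$. The coordinate $x_i$ is nonincreasing in $c_i$ and varies by at most $2R$, so the mean of $-\partial x_i/\partial c_i$ is at most $R/s$. This gives the first bound.

For the second, consider a segment crossing $V$ with $b^1-b^0=2re_j$. By convexity of the objective, Lemma \ref{Lem_slater} applies with $\Gamma=GR$ and gives $\partial_t\theta\subset[-2GR,0]$. Theorem \ref{Th_main}$(i)$, with $\ell=2s$ and $w_i=2R$, bounds the mean energy by $2enGR^2/s$. The energy is $4r^2$ times the mean of $\|\partial x/\partial b_j\|^2$ along the segment. It remains to average over the other coordinates of $b$, sum over $j$, and multiply by $n$.
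\end{dem}

The following two examples show that the exponent $2$ cannot be raised, either in the uniform bound or in the qualitative statement.

\begin{exa}\label{Exa_LP}\rm
For $0<\eps<1$ consider the linear problem in $\R^2$ with constraints
\[
-x_1+\eps x_2\le b_1,\qquad-x_1-\eps x_2\le b_2,\qquad x_2\le b_3,\qquad-x_2\le b_4 .
\]
Take $\overline c=(1,0)'$, $s=1/2$, $\overline b=(0,0,2,2)'$, $r=1$ and $\widehat x=(2,0)'$. The hypotheses of Corollary \ref{Cor_QP} hold with $R$ and $G$ independent of $\eps$. If $|c_2|<\eps/2$ and $|b_1-b_2|<2\eps$, then $D=\{1,2\}$ and $x_2=(b_1-b_2)/(2\eps)$, so that $\mathrm{lip}\,\cS\ge1/\eps$. This happens on a fraction at least $\eps^2$ of $U\times V$. The mean of $(\mathrm{lip}\,\cS)^q$ is thus at least $\eps^{2-q}$, which is unbounded for every $q>2$.
\end{exa}

\begin{exa}\rm
Let $\chi\neq0$ be a smooth function supported in $]0,1[$ with $|\chi|\le1$. Let $\psi$ be the convex Lipschitz function with $\ddot\psi=|\ddot\chi|$ and $\psi(0)=\dot\psi(0)=0$. Put $\eta_k:=2^{-k^2}$, $\tau_k:=(t-2^{-k})/\eta_k^2$, and
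\[
\theta(c,t):=-\frac{c^2}2+\sum_{k\ge1}2^{-k}\eta_k^2\big(\sin(c/\eta_k)\chi(\tau_k)+\psi(\tau_k)\big),\qquad(c,t)\in\R^2 .
\]
Every summand is convex in $t$. The intervals $J_k:=\{t:0<\tau_k<1\}$ are disjoint, so $\partial_c^2\theta\le-1/2$. By biconjugation, $\theta$ is the optimal value function of the convex function $\varphi(x,t):=\sup_c\{\theta(c,t)-cx\}$. The solution $x=\partial_c\theta$ satisfies
\[
\int_{J_k}|\dot x(c,t)|^qdt=2^{-kq}\,\eta_k^{2-q}\,|\cos(c/\eta_k)|^q\int_0^1|\dot\chi|^q .
\]
By the Borel-Cantelli lemma, for a.e.\ $c$ we have $|\cos(c/\eta_k)|\ge2^{-k}$ for all large $k$. For these $c$, the derivative $\dot x(c,\cdot)$ belongs to no $L^q(0,1)$ with $q>2$.
\end{exa}

\section{Conclusions}

Convexity alone does not bound the Lipschitz modulus of the argmin mapping at a given parameter. It does bound the mean square of the sensitivity to the constraints, in terms of the size of the solutions and the slopes of the optimal value (Theorem \ref{Th_main}). A null set of costs must be excluded in general (Example \ref{Exa_any}), but not under strong convexity or strong stability (Theorems \ref{Th_strong} and \ref{Th_nlp}). In the strongly convex case, $H^1$ is precisely the class of solution paths, up to one auxiliary variable (Theorem \ref{Th_converse}).

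We close with the metric projection (\ref{eq_P}). Let $a_i'\widehat x+2r\le\overline b_i$ for all $i$, and let $V$ be as in Corollary \ref{Cor_QP}. Then, for \emph{every} $z\in\R^n$,
\begin{equation}
\mean_{b\in V}\ \big(\mathrm{lip}\,\mathcal{P}(z,b)\big)^2\le1+\frac{m\,n\,\|z-\widehat x\|^2}{4r^2}. \label{eq_proj}
\end{equation}
Indeed, for $Q=I_n$ the matrix $X_D$ is the orthogonal projector on $\ker A_D$, and the range of $Y_D=A_D'(A_DA_D')^{-1}$ is orthogonal to $\ker A_D$. Lemma \ref{Lem_generic} then gives
\[
(\mathrm{lip}\,\mathcal{P})^2\le1+n\|\nabla_b\mathcal{P}\|_F^2\qquad\text{for a.e.\ }b\in V.
\]
Lemma \ref{Lem_slater} applies with $\Gamma=\frac12\|z-\widehat x\|^2$. By Theorem \ref{Th_strong}, the energy along each coordinate segment crossing $V$ is at most $\|z-\widehat x\|^2$. Dividing by $4r^2$ and summing over the $m$ coordinates yields (\ref{eq_proj}).

The right-hand side of (\ref{eq_proj}) depends on $A$ only through its size and the Slater margin $r$. No higher power of the modulus admits such a bound. To see this, keep the first two constraints of Example \ref{Exa_LP} and take $z=(-2,0)'$. Both constraints have positive multipliers when $|b_1-b_2|<2\eps^2$, so $\mathrm{lip}\,\mathcal{P}\ge1/\eps$ on a fraction at least $\eps^2$ of $V$.

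\end{document}
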